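# Fair Sequential Multiple Objective Optimization without Convexity: Exact Bounds on Moves and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kizilkale's fair sequential algorithm lowers one of $M$ costs at a time, and lets another cost rise only as far as the new value of the cost being lowered. Its convergence was proved for continuous, strictly quasi-convex objectives on a compact convex domain. We show that it terminates without any convexity, provided its subproblems are solved exactly. Over all problems, orders of the objectives and choices among optimizers, the largest possible number of improving steps is exactly $2F_M-1$, where $F_M$ is the ordered Bell number. The largest possible number of rounds needed is exactly $2^M-1$. The cyclic order needs $\Theta(M2^M)$ iterations in the worst case, and no rule for choosing objectives or optimizers avoids $\Omega(2^M)$ steps. For continuous quasi-convex objectives on a compact convex domain, the worst case of the cyclic order is exactly $M^2$ iterations.

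## 1 Introduction

We consider the problem

$$\text{Minimize } f(x)=(f_1(x),\dots,f_M(x))\quad\text{subject to } x\in Z. \tag{1}$$

The indices $1,\dots,M$ are called agents, and $f_i(x)$ is the cost of agent $i$. Unless more is stated, we assume only that the set of cost vectors $U=f(Z)$ is nonempty and compact.

To select a fair Pareto efficient point, Kizilkale [1] lets the agents take turns. On its turn an agent minimizes its own cost, under the condition that anyone it harms ends up at least as well off as the agent itself. For continuous, strictly quasi-convex objectives on a compact convex domain, [1] gives a bound of $2M^2$ iterations for the cyclic order. The general case is set aside there.

The rule makes sense for every problem, including those with indivisible goods, so it is natural to ask whether it always stops. An agent's gain can be taken back on a later turn, and nothing obvious prevents an infinite sequence of ever smaller corrections. We show that the number of corrections is bounded by a function of $M$ alone, and we determine this function exactly. We know of no earlier analysis of the rule outside the setting of [1].

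The closest other methods compute a lexicographic min-max point. They need only $M$ subproblems, even without convexity, but those subproblems involve the sorted costs or their partial sums [2, 3]. Our bounds concern the turn-taking rule, and they count iterations rather than the work inside an iteration.

Section 2 defines the permitted improvements. Section 3 recalls the algorithm and states the results, and Section 4 proves them.

## 2 Fairness

Suppose two people have costs $(7,0)$. The first may ask for $(6,5)$, since the person harmed is still the better off of the two. She may not ask for $(3,4)$, since this pushes the other person's cost above her own. For two people, a transfer that narrows the gap without reversing it is the subject of Hammond's equity principle [4]. The rule of [1] applies the same test to everyone who is harmed.

### 2.1 Fair Improvements

**Definition 1.** Let $u,v\in\mathbb R^M$. We call $v$ *$i$-admissible at $u$* if
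$$v_j\le\max(v_i,u_j)\quad\text{for every } j.$$
If also $v_i<u_i$, then $v$ is an *$i$-improvement* of $u$. A vector $u\in U$ is *stable* if $U$ contains no improvement of it for any agent.

A stable vector is Pareto efficient, because a vector dominating it would be an improvement. Under the hypotheses of [1], the limit of the algorithm is also feasibly fair [1, Lemma 5]. That property does not extend to all problems. In $U=\{(7,0),(3,4)\}$ the first vector is stable, although agent 1 has feasible envy in the sense of [1].

The next lemma is the usual link between such transfers and the lexicographic order.

**Lemma 1.** *If $v$ is an improvement of $u$, then $v$ is lexicographically smaller than $u$ when both are sorted in decreasing order. Hence a sequence of improvements never returns to an earlier vector.*

*Proof.* Let $v$ be an $i$-improvement and put $s=\max\{u_j: v_j\ne u_j\}$. Then $v_i<u_i\le s$. A changed coordinate satisfies either $v_j<u_j\le s$ or $v_j\le v_i<s$. So $u$ and $v$ have the same coordinates above $s$, and $v$ has fewer equal to $s$. $\square$

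## 3 The Algorithm

In terms of cost vectors, the algorithm of [1] is the following.

---

**Algorithm 1** (Kizilkale)

Start from any $u^0\in U$. For $k=1,2,\dots$:

1. Call an agent $i_k$.
2. Among the $v\in U$ that are $i_k$-admissible at $u^{k-1}$, choose one minimizing $v_{i_k}$.
3. If $v_{i_k}<u^{k-1}_{i_k}$, set $u^k=v$. Otherwise set $u^k=u^{k-1}$.

---

Compactness is used only to ensure that the minimum in step 2 exists.

A *run* is a finite execution, with any calls in step 1 and any choices in step 2. Iteration $k$ is a *move* if $u^k\ne u^{k-1}$, and is *idle* otherwise. The *level* of a move is $t_k=u^k_{i_k}$.

We divide a run into consecutive *rounds*. Each round, except possibly the last, calls every agent at least once. The *cyclic order* suggested in [1] is $i_k=(k\bmod M)+1$, whose rounds are $2,3,\dots,M,1$.

Let $F_M$ be the ordered Bell number, which counts the ordered partitions of $\{1,\dots,M\}$ into nonempty sets. An *interval problem* is one in which $Z$ is a compact interval and the objectives are continuous and piecewise linear.

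**Theorem 1.** *Every run has at most $2F_M-1$ moves, and has no move after round $2^M-1$. For every $M$, each bound is attained by some run on an interval problem. The second is attained with rounds that call every agent exactly once.*

In particular, the vector is stable after $2^M-1$ complete rounds, since otherwise the run could be extended by a move. The first bound takes the values $1,5,25,149,1081,\dots$ and is asymptotic to $M!/(\ln 2)^{M+1}$ [5].

**Theorem 2.** *In the cyclic order, the latest iteration at which a move can occur, over all problems and choices of optimizers, lies between $M2^{M-1}$ and $M(2^M-1)$.*

These lower bounds use unfavorable choices among optimizers. The next theorem shows that better choices cannot remove the exponential growth.

**Theorem 3.** *For every $M\ge2$ there are an interval problem and a starting point such that, throughout every run, only agent 1 can move, each of its moves is uniquely determined, and reaching a stable vector takes at least $2^{M-7}$ moves.*

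The same analysis sharpens the bound of [1] and removes its strictness assumption.

**Theorem 4.** *Let $Z$ be compact and convex, and let the objectives be continuous and quasi-convex. Then every run has at most $2^M-1$ moves and no move after round $M$. In the cyclic order there is no move after iteration $M^2$. Each bound is attained in this class.*

## 4 Analysis

We first isolate the property of a sequence of moves that the analysis uses.

**Definition 2.** A *path of length $N$* consists of vectors $v^0,\dots,v^N$ and agents $i_1,\dots,i_N$ such that, for each $k\ge1$:

- (P1) $v^k$ is an $i_k$-improvement of $v^{k-1}$.
- (P2) If $l>k$ and $v^l$ is $i_k$-admissible at $v^{k-1}$, then $v^l_{i_k}\ge v^k_{i_k}$.

**Lemma 2.** *The moves of a run form a path, and every path is a run on the set of its own vectors. For every finite $U$ there is an interval problem with $f(Z)\supseteq U$ whose runs starting in $U$ are exactly the runs on $U$.*

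*Proof.* The first claim follows from step 2. For the second, (P2) excludes a better choice among later vectors, and Lemma 1 excludes one among earlier vectors.

For the third, write $U=\{v^0,\dots,v^N\}$ and $\mathbf 1=(1,\dots,1)$. Let $C$ exceed the difference between any two coordinates occurring in $U$. On $Z=[0,N]$ interpolate linearly between the values
$$f(k)=v^k,\qquad f(k+\tfrac13)=v^k+C\mathbf 1,\qquad f(k+\tfrac23)=v^{k+1}+C\mathbf 1.$$
On the middle thirds, all costs are too large to improve on a vector of $U$. Elsewhere $f(x)=v+s\mathbf 1$ with $v\in U$ and $s\ge0$. If this vector is $i$-admissible at $u$, then so is $v$. Hence every optimizer has $s=0$. $\square$

So it is enough to construct finite examples for Theorems 1–3.

### 4.1 Termination

Fix a run. If all moves at times $a+1,\dots,b$ have level at most $t$, then admissibility gives
$$u^b_j\le\max(t,u^a_j)\quad\text{for every } j. \tag{2}$$

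Call a move a *record* if its level is strictly greater than that of every later move. The last move is a record. For a record $k$, let $\tau(k)\ge k$ be the last time at which agent $i_k$ has cost $t_k$. The *label* of the record is
$$A_k=\{i_k\}\cup\{j: u^{\tau(k)}_j>t_k\}.$$

**Lemma 3.** *If $k$ is a record, then $u^{k-1}_j>t_k$ for all $j\in A_k$. Different records have different labels.*

*Proof.* The first claim holds for $i_k$ because $k$ is a move. For the other members of $A_k$ it follows from (2) with $a=k-1$ and $b=\tau(k)$.

Suppose that records $k<l$ have $A_k=A_l$. Put $i=i_k$ and $v=u^{\tau(l)}$. Since $i\in A_l$, we have $v_i\ge t_l$. For $j\notin A_l$ we therefore have $v_j\le t_l\le v_i$. For $j\in A_l=A_k$, (2) and the first claim give $v_j\le u^{k-1}_j$.

Thus $v$ was $i$-admissible at $u^{k-1}$, and optimality gives $v_i\ge t_k$. By (2) with $a=k$ we also have $v_i\le t_k$. Hence $\tau(k)\ge\tau(l)\ge l$.

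By (2) with $a=l$, agent $i_l$ has cost at most $t_l<t_k$ at time $\tau(k)$. Every member of $A_k$ has cost at least $t_k$ at that time. So $i_l\notin A_k$, which contradicts $i_l\in A_l$. $\square$

There are therefore at most $2^M-1$ records. We next show that rounds cannot pass without them.

**Lemma 4.** *If a move occurs in round $r$ or later, then round $r$ contains a record.*

*Proof.* If no move occurs after round $r$, take the last move. Otherwise let $l$ be a move of greatest level after round $r$, and put $t=t_l$ and $i=i_l$. Let $k$ be a call to $i$ in round $r$.

Suppose every move of round $r$ has level at most $t$. By (2), $u^l$ is $i$-admissible at $u^{k-1}$, so $u^k_i\le t$. Applying (2) again gives $u^{l-1}_i\le t$, so $l$ is not a move. This is a contradiction.

Thus round $r$ has a move of level greater than $t$. Its last move of greatest level is a record. $\square$

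Lemmas 3 and 4 prove the bound on rounds in Theorem 1, and hence the upper bound in Theorem 2. To count moves we look between the records.

**Lemma 5.** *Let $k$ be a record, and let $k'$ be the preceding record, or $0$ if there is none. The moves strictly between $k'$ and $k$ have level at most $t_k$, while the agents of $A_k$ have costs above $t_k$ at times $k',\dots,k-1$. After the coordinates in $A_k$ are deleted, these moves form a path on $M-|A_k|$ agents.*

*Proof.* The last move of greatest level after $k'$ is the first record after $k'$, so it is $k$. This bounds the levels.

For $j\in A_k$ and $k'\le a<k$, Lemma 3 and (2) give
$$t_k<u^{k-1}_j\le\max(t_k,u^a_j),$$
so $u^a_j>t_k$. Thus $j$ makes none of the intermediate moves, and (P1) survives the deletion.

By (2), the cost of $j$ does not increase during this period. A later vector of the period therefore satisfies the admissibility constraints in the deleted coordinates automatically. So (P2) survives as well. $\square$

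Define $N_0=0$ and
$$N_M=\sum_{\emptyset\ne A\subseteq\{1,\dots,M\}}\bigl(1+N_{M-|A|}\bigr). \tag{3}$$
By Lemmas 2, 3 and 5 and induction on $M$, every path on $M$ agents has length at most $N_M$.

Recurrence (3) also counts the nonempty sequences of pairwise disjoint nonempty subsets of $\{1,\dots,M\}$, by their first set. For $M\ge1$, exactly $F_M$ of these sequences cover all agents. Appending the uncovered set maps the others bijectively to the $F_M-1$ ordered partitions with at least two parts. Hence $N_M=2F_M-1$, which proves the bound on moves in Theorem 1.

### 4.2 The Bounds Are Attained

We make the labels run through all nonempty sets in the order of a binary counter. Such doubling constructions are a familiar source of exponential examples, going back to Klee and Minty [6].

Let $K=2^M-1$. For $0\le k\le K$ define $B_k\subseteq\{1,\dots,M\}$ by $k=\sum_{j\in B_k}2^{j-1}$. For $k\ge1$ let $p_k=\min B_k$. Passing from $B_{k-1}$ to $B_k$ adds $p_k$ and removes all smaller indices. Put
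$$b(k,j)=\sum_{g\in B_k,\ g\ge j}2^{g-1},\qquad h(k)=2(K-k)+2,$$
and define $y^0,\dots,y^K$ by
$$y^k_j=\begin{cases}h(b(k,j))&\text{if } j\in B_k,\\ h(k+1)+1&\text{if } k<K\text{ and } j=p_{k+1},\\ 1&\text{otherwise.}\end{cases}$$
For $1\le k\le K$, let $S_k$ be the set of vectors that agree with $y^{k-1}$ on $B_k$ and have all other coordinates in $[0,1]$.

The vector $y^k$ is a $p_k$-improvement of every $u\in S_k\cup\{y^{k-1}\}$. Indeed, coordinate $p_k$ falls from $h(k)+1$ to $h(k)$, the other coordinates in $B_k$ are unchanged, and the remaining coordinates of $y^k$ are below $h(k)$. The next lemma limits what an agent can gain by skipping ahead.

**Lemma 6.** *Let $1\le k<l\le K$, $u\in S_k\cup\{y^{k-1}\}$ and $v\in S_l\cup\{y^l\}$. Suppose $v$ is $j$-admissible at $u$.*

*(a) If $u\in S_k$, then $v_j\ge2$.*

*(b) If $j\in B_k$, then $v_j=y^k_j$.*

*Proof.* Let $g$ be the largest index at which $B_k$ and $B_l$ differ. Then $g\in B_l\setminus B_k$ and $v_g\ge h(b(l,g))\ge2$. Whenever $u_g\le1$, admissibility forces $v_j\ge v_g$. This proves (a).

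For (b), suppose first that $j<g$. Then $g>p_k$, so $u_g\le1$ and $v_j\ge h(b(l,g))$. But either $v_j\le1$, or $v_j\le h(m)+1$, where $m=b(l,j)$ if $j\in B_l$ and $m=l+1$ if $j=p_{l+1}$. In both cases $m>b(l,g)$. Hence $v_j<h(b(l,g))$, a contradiction.

So $j>g$. Then $j\in B_l\setminus\{p_l\}$ and $b(l,j)=b(k,j)$, which gives $v_j=y^k_j$. $\square$

Between two steps of the counter, the agents outside $B_k$ can carry out a complete path of their own.

**Lemma 7.** *For every $M\ge1$ there is a path of length $N_M$ in $[0,1]^M$ whose first move has level $0$.*

*Proof.* For $M=1$ take $(1),(0)$. Let $M\ge2$. For each $1\le k<K$, induction gives such a path $w^0,\dots,w^N$ on the agents outside $B_k$, with $N=N_{M-|B_k|}$. Extend $w^1,\dots,w^N$ to vectors of $S_k$, and insert this block between $y^{k-1}$ and $y^k$ in the list $y^0,\dots,y^K$. There are three kinds of step.

*From $y^{k-1}$ into the block.* All coordinates of $y^{k-1}$ are at least $1$, so none increases. The first mover of the smaller path falls to $0$. This gives (P1), and (P2) holds because no coordinate is negative.

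*Inside the block.* (P1) is inherited, and so is (P2) for later vectors of the block. The level is below $1$, so $y^k$ does not violate (P2). Lemma 6(a) handles the vectors after $y^k$.

*Into $y^k$.* The mover is $p_k$. We checked (P1) above, and (P2) follows from Lemma 6(b).

The length is $\sum_{k=1}^K(1+N_{M-|B_k|})=N_M$, and the first move has level $0$. Dividing all costs by a large constant puts the path in $[0,1]^M$. $\square$

For $M=2$, before scaling, the path is
$$(7,1)\to(7,0)\to(6,5)\to(0,5)\to(3,4)\to(2,4),$$
with movers $2,1,1,2,1$. To attain the bound on rounds we must also control the idle calls.

**Lemma 8.** *Let $z^k\in S_k$ be zero outside $B_k$, and let $U=\{y^0,z^1,y^1,\dots,z^K,y^K\}$. Start at $y^0$. For any order of calls, the optimizers can be chosen so that the move to $y^k$ occurs exactly when the calls first contain $p_1,\dots,p_k$ as a subsequence.*

*Proof.* Apart from the repetition $z^K=y^{K-1}$, each vector in the list is an improvement of its predecessor. By Lemma 1, only later vectors can be improvements. Suppose the current vector is $y^{k-1}$ or $z^k$, and agent $j$ is called.

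If $j\notin B_k$, then $z^k$ is admissible and gives $j$ cost $0$, so we move to it or stay there. If $j\in B_k\setminus\{p_k\}$, then $j$ has the same cost at $y^{k-1}$, $z^k$ and $y^k$, so the call is idle by Lemma 6(b). If $j=p_k$, then $y^k$ is an optimizer by Lemma 6(b), and we move to it. $\square$

*Proof of Theorems 1 and 2.* The upper bounds were proved in Section 4.1. Lemma 7 attains the bound on moves.

In Lemma 8, let round $k$ be any permutation of the agents ending with $p_k$. Then $y^k$ is reached at the end of round $k$, so round $2^M-1$ contains a move.

For the cyclic order, note that $p_k=1$ for each of the $2^{M-1}$ odd values of $k$. Agent 1 is called only at multiples of $M$, so the move to $y^K$ occurs no earlier than iteration $M2^{M-1}$.

Lemma 2 turns all these examples into interval problems. $\square$

### 4.3 Forced Moves

We now remove all choice from the example. The agents other than agent 1 will have positive cost according to a sequence of sets of the following kind.

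**Definition 3.** A *ladder of length $L$* on a set $E$ is a sequence $X_0=\emptyset,X_1,\dots,X_L$ of subsets of $E$ with two properties.

- (L1) Each $X_k\setminus X_{k-1}$ consists of one element $e_k$, and $e_k\in X_{k+1}$ if $k<L$.
- (L2) For $k<l$, the oldest element of $X_l$ born after time $k$ does not belong to $X_k$.

Here the *birth time* $\beta_l(e)$ of $e\in X_l$ is the last $k\le l$ with $e_k=e$. Distinct elements of $X_l$ have distinct birth times. The oldest element of a nonempty $X_l$ is its *leader*.

**Lemma 9.** *A set of $n\ge1$ elements has a ladder of length at least $2^{n-6}$.*

*Proof.* We prove a stronger statement by induction on $n=|E|\ge0$. Let $T\subseteq E$ have size $a$, and let $0\le r\le n$. Then there is a ladder with all leaders in $T$, with $|X_L|\le r$, with $L\ge1$ if $a,r\ge1$, and with
$$L+1\ge\varphi(n,a,r):=\frac{2^n+16\cdot2^{n/2}-2^{n-a+1}-2^{n-r+2}}{64}.$$

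If $a=0$ or $r\le1$, then with $\theta=2^{n/2}$ we have $64\varphi\le16\theta-\theta^2\le64$. Take the ladder of length $0$ if $a=0$ or $r=0$. Otherwise take $\emptyset,\{d\}$ with $d\in T$.

Now let $a\ge1$ and $r\ge2$. Choose $d\in T$, and put $a'=\lfloor n/2\rfloor\ge1$ and $r'=n-1-a'$. Induction gives two ladders on $E\setminus\{d\}$.

- The first, $Y_0,\dots,Y_m$, has leaders in $T\setminus\{d\}$ and $|Y_m|\le r'$.
- The second, $Y'_0,\dots,Y'_q$, has leaders in a set $T'$ of size $a'$ chosen disjoint from $Y_m$. It has $|Y'_q|\le r-1$ and $q\ge1$.

Let $X_0,\dots,X_L$ be the sequence
$$Y_0,\dots,Y_m,\quad Y_m\cup\{d\},\quad Y'_1\cup\{d\},\dots,Y'_q\cup\{d\}.$$
It satisfies (L1), since the single element of $Y'_1$ is not in $Y_m$. Its leaders lie in $T$, and its last set has size at most $r$.

We check (L2) for $k<l$.

- If $k<m$ and $l\le m+1$, it follows from the first ladder.
- In the other cases with $k\le m$, the element in question is $d$, which is not in $X_k$.
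- If $k=m+1$, the element is a leader of the second ladder. It lies in $T'$, so it is not in $X_k$.
- If $k>m+1$, it follows from the second ladder.

Finally, $L+1=(m+1)+(q+1)$. Since $a',r'\le n/2$,
$$64\bigl[\varphi(n-1,a-1,r')+\varphi(n-1,a',r-1)-\varphi(n,a,r)\bigr]=16(\sqrt2-1)2^{n/2}-4\cdot2^{a'}-2\cdot2^{r'}>0.$$
This completes the induction.

Take $a=r=n$. For $n\ge5$ the bound gives $L\ge2^{n-6}$, and for $1\le n\le4$ it is enough that $L\ge1$. $\square$

*Proof of Theorem 3.* Take a ladder on $\{2,\dots,M\}$ with $L\ge2^{M-7}$. Let $U=\{v^0,\dots,v^L\}$, where $v^k_1=L+1-k$ and, for $j\ge2$,
$$v^k_j=\begin{cases}L+1-\beta_k(j)&\text{if } j\in X_k,\\0&\text{otherwise.}\end{cases}$$
From $v^k$ to $v^{k+1}$, the only cost that rises is that of $e_{k+1}$, and it rises to $v^{k+1}_1$. So $v^{k+1}$ is a 1-improvement of $v^k$. We show that there is no other improvement.

Suppose $v^l$ is an $i$-improvement of $v^k$. By Lemma 1, $l>k$. Let $g$ be the oldest element of $X_l$ born after $k$. By (L2), $v^k_g=0<v^l_g$, so admissibility forces $v^l_i\ge v^l_g$.

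If $i\ne1$, this means that $i\in X_l$ and $i$ was born no later than $g$. Since $v^k_i>v^l_i$, we have $i\in X_k$, so $i\ne g$. By the choice of $g$, agent $i$ was born by time $k$. Then $v^l_i=v^k_i$, a contradiction.

So $i=1$, and $v^l_1\ge v^l_g$ says that $g$ was born at time $l$. If $l\ge k+2$, then by (L1) the element $e_{l-1}$ belongs to $X_l$. It was born after $k$ and before $g$, which is impossible. Hence $l=k+1$.

A run from $v^0$ must therefore make all $L$ moves to reach a stable vector. Lemma 2 gives the interval problem. $\square$

One objective that is not quasi-convex is enough for this behavior. On the simplex with coordinates $x_0,\dots,x_L$, use the linear objectives $f_j(x)=\sum_kv^k_jx_k$ and one additional concave objective
$$f_{M+1}(x)=L+3-\sum_kx_k^2.$$
Its minimum $L+2$ is attained exactly at the vertices and exceeds all the other costs. Starting from a vertex, the additional agent never moves, and its constraint confines the others to the vertices. The same $L$ moves are forced.

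### 4.4 Quasi-Convex Objectives

Quasi-convexity helps because the level of a record can never disappear from the cost vector.

**Lemma 10.** *Under the hypotheses of Theorem 4, every run has the following property.*

*(Q) If $k$ is a move, $l\ge k$, and all moves at times $k,\dots,l$ have level at most $t_k$, then some coordinate of $u^l$ equals $t_k$.*

*Proof.* Put $i=i_k$, $t=t_k$, $u=u^{k-1}$ and $v=u^l$. By (2), $v_i\le t$ and $v_j\le\max(t,u_j)$ for all $j$. Suppose no coordinate of $v$ equals $t$, and let $s$ be its largest coordinate below $t$. Then $v_i\le s<t<u_i$, and $v_j\le\max(s,u_j)$ for all $j$.

Join two points of $Z$ with cost vectors $u$ and $v$ by a segment. By continuity it contains a point $x$ with $f_i(x)=s$. By quasi-convexity,
$$f_j(x)\le\max(u_j,v_j)\le\max(s,u_j).$$
So $f(x)$ is $i$-admissible at $u$ and $f_i(x)<t$. This contradicts the optimality of move $k$. $\square$

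*Proof of Theorem 4.* Consider any run with property (Q), and let $k_1<\dots<k_m$ be its records. At time $\tau(k_s)$, each of the distinct values $t_{k_1}>\dots>t_{k_{s-1}}$ is the cost of some agent, and agent $i_{k_s}$ has the smaller cost $t_{k_s}$. Hence $|A_{k_s}|\ge s$, and so $m\le M$. By Lemma 4 there is no move after round $M$. In the cyclic order this round ends at iteration $M^2$.

The smaller paths of Lemma 5 inherit (Q), because the deleted coordinates exceed all their levels. By induction on $M$, the number of moves is at most
$$\sum_{s=1}^M\bigl(1+(2^{M-s}-1)\bigr)=2^M-1.$$

To attain this bound, take $Z=\prod_{j=1}^M[j,M+1]$ and $f_j(x)=x_j$, and start with all coordinates equal to $M+1$. Call $p_1,\dots,p_K$. When $i$ is called, set $x_j=i$ for all $j\le i$ and leave the other coordinates unchanged. This choice is admissible and optimal. Between two occurrences of $i$ in the sequence there is a larger index, so $x_i>i$ before each call to $i$. All $2^M-1$ calls are therefore moves.

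To attain the other two bounds, take $Z=[0,M]$, start at $0$, and let
$$f_1(x)=M+1-x,\qquad f_{j+1}(x)=(M+1-j)\min\{1,\max\{0,x-j+1\}\}\quad(1\le j<M).$$
These functions are continuous and monotone, hence quasi-convex. Suppose the current point is an integer $k<M$.

Agent 1 can move to $k+1$. It cannot go further, since that would raise $f_{k+2}$ from $0$ to $M-k>f_1(x)$.

An agent $j+1$ with $j>k$ already has cost $0$. One with $j\le k$ can gain only at $x<j$, where $f_1(x)$ exceeds both $f_1(k)$ and $f_{j+1}(x)$. So these agents are idle.

In the cyclic order the moves therefore occur at iterations $M,2M,\dots,M^2$. $\square$

## 5 Conclusion

The fair sequential algorithm stops at a Pareto efficient point on every problem with a compact set of cost vectors, provided every agent keeps being called. Convexity governs how long this takes. The worst cases are as follows.

| Problems | Moves | Rounds | Iterations in cyclic order |
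|---|---|---|---|
| Continuous quasi-convex objectives, compact convex domain | $2^M-1$ | $M$ | $M^2$ |
| Any compact set of cost vectors | $2F_M-1$ | $2^M-1$ | between $M2^{M-1}$ and $M(2^M-1)$ |

Five of the six entries are exact. The last is determined within a factor of two, and its exact value remains open.
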